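# ONE INEQUALITY, TWO TEST FUNCTIONS: A SHORT CONVERGENCE PROOF FOR MAPS-LOZO-M

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Momentum-Aware Perturbation Sampling (MAPS) tilts zeroth-order (ZO) queries toward the momentum of the optimizer. Its low-rank instance, MAPS-LOZO-M, converges at rate $\mathcal O(T^{-1/2})$ on smooth nonconvex problems, but the existing proof needs a Gaussian smoothing estimate and separate analyses of the projected momentum for descent and for drift. We give a shorter proof built on **one test-function inequality**. Applied to the objective, it gives descent. Applied to the squared distance from the last subspace refresh, it bounds the drift. The ZO estimator is handled by Taylor's and Hölder's inequalities. We obtain the MAPS convergence theorem under its original assumptions and step size, with smaller constants and a wider range of perturbation radii.

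## 1 INTRODUCTION

ZO methods fine-tune large language models from loss values alone, which removes the memory cost of backpropagation (Malladi et al., 2023). LOZO confines the queries to a random low-rank subspace that is refreshed every $\nu$ steps. LOZO-M adds a momentum that is projected onto each new subspace (Chen et al., 2025). MAPS-LOZO-M also mixes this momentum into the query direction (Anonymous, 2027).

These features complicate the analysis. Guided queries bias the gradient estimate, and the projection interrupts the momentum recursion. Moreover, the iterate is independent of the subspace only at the start of a period, so one must bound how far it drifts afterwards. The MAPS paper deals with these issues in five lemmas. To our knowledge, that is the only earlier proof of its convergence theorem.

We observe that descent and drift are the same question: how much does a smooth function change along the iterates? We answer it once, for an arbitrary smooth function, with a telescoping sum. Our contributions are the following.

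- We prove a test-function inequality for randomly projected momentum. It replaces both the descent recursion and the drift analysis of the MAPS paper.
- We deduce the MAPS theorem (Anonymous, 2027, Theorems 4.3 and B.6) in full, lowering its constants $(80,\,16384)$ to $(30,\,6153)$. The proof is self-contained and uses no smoothed objective, subspace objective or unrolled recursion.
- The same proof permits larger steps, for which the $\mathcal O(1/T)$ term is additive rather than multiplicative in the row dimension and the period length.

## 2 RELATED WORK

**Low-Rank and Subspace Optimization.** Chen et al. (2025) prove convergence of LOZO without momentum by viewing each period as ZO-SGD on a subspace objective. He et al. (2025) analyze first-order methods with momentum projection by tracking the error between momentum and gradient. For ZO momentum in learned subspaces, Tong & Chen (2026) obtain convergence to a neighborhood whose size depends on such an error.

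**Guided Perturbations.** ConMeZO also mixes normalized momentum with a random direction (Behric et al., 2026). Its momentum steers only the queries, and its analysis lets the perturbation radius vanish. The closest work is the MAPS paper itself. We keep its plan of combining descent with a drift bound, and three of its observations: progress should be measured by the squared directional derivative, a refresh multiplies the expected momentum by $r/n$, and convexity bounds the momentum by the estimates. All three are rederived here. Treating a finite difference by Taylor expansion, in place of Gaussian smoothing (Nesterov & Spokoiny, 2017), is a known device (Spall, 1992; Ma & Huang, 2025).

**Potentials for Momentum Methods.** Heavy-ball analyses often evaluate the objective at an extrapolated iterate (Ghadimi et al., 2015; Yang et al., 2016). Gadat et al. (2018) use a Lyapunov function containing a gradient–momentum inner product. Correcting a test function so that an unwanted term telescopes is the classical perturbed test function method (Kushner & Yin, 2003). Our potential belongs to this family. We add weights adapted to the random projections, and we use the resulting inequality for the drift as well as for the descent.

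## 3 PRELIMINARIES

We minimize $f(X)=\mathbb E_\xi F(X;\xi)$ over one matrix block $X\in\mathbb R^{m\times n}$, which is the setting of the MAPS theorem. Norms and inner products are Frobenius. Fix a rank $r$, a period $\nu$, a momentum coefficient $\beta\in[0,1)$, a step size $\eta>0$ and a radius $\mu>0$. Put $d=mr$.

MAPS-LOZO-M starts from a fixed $X_0$ with $N_{-1}=0$. At step $t\ge0$, the right factor $V_t\in\mathbb R^{n\times r}$ is drawn independently of the past if $\nu\mid t$, and equals $V_{t-1}$ otherwise. It satisfies $V_t^\top V_t=nI_r$ (Assumption 4.2). The transported momentum, with $\bar N_0=0$, and the guided left factor are

$$\bar N_t=\frac1nN_{t-1}V_{t-1}^\top V_t,\qquad S_t=\sqrt{1-\lambda_t}\,U_t+\sqrt{\lambda_td}\,\frac{\bar N_t}{\|\bar N_t\|},\tag{1}$$

where $U_t\in\mathbb R^{m\times r}$ is standard Gaussian. Between refreshes, $\bar N_t=N_{t-1}$. The update is

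$$\begin{gathered}c_t=\frac{F(X_t+\mu S_tV_t^\top;\xi_t)-F(X_t-\mu S_tV_t^\top;\xi_t)}{2\mu},\\ N_t=\beta\bar N_t+(1-\beta)c_tS_t,\qquad X_{t+1}=X_t-\frac\eta rN_tV_t^\top.\end{gathered}\tag{2}$$

We have $\lambda_t=\lambda_{\max}\in[0,1]$ when warmup is over, $\|\bar N_t\|$ exceeds a positive threshold, and the block gate and temporal scheduler are both on. Otherwise $\lambda_t=0$ and $S_t=U_t$.

Let $\mathcal F_t$ be the history up to and including the choice of $V_t$. As in the MAPS analysis, the gate and scheduler are sampled independently with probabilities $p$ and $q$, so that

$$\mathbb E[\lambda_t\mid\mathcal F_t]\le\widetilde\lambda:=pq\lambda_{\max}.\tag{3}$$

The samples $U_t$ and $\xi_t$ are independent of each other and of $(\mathcal F_t,\lambda_t)$.

## 4 METHODOLOGY

### 4.1 THE ITERATION IN PARAMETER SPACE

Define

$$P_t=\frac{V_tV_t^\top}{n},\quad Z_t=\frac{S_tV_t^\top}{\sqrt n},\quad g_t=\frac{c_t}{\sqrt n}Z_t,\quad M_t=\frac{N_tV_t^\top}{n},\quad\gamma=\frac{\eta n}{r}.$$

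Then $P_t$ is an orthogonal projection, $M_tP_t=M_t$ and $\|Z_t\|=\|S_t\|$. Equations (1) and (2) give

$$M_t=\beta M_{t-1}P_t+(1-\beta)g_t,\qquad X_{t+1}=X_t-\gamma M_t,\qquad M_{-1}=0.\tag{4}$$

This recursion holds at every step, including refreshes.

### 4.2 ONE INEQUALITY FOR DESCENT AND DRIFT

For a smooth test function $\phi$, we follow the potential

$$\phi(X_t)-\gamma\beta v_t\langle\nabla\phi(X_t),M_{t-1}P_t\rangle.$$

The weight $v_t$ is chosen so that the correction is the expected first-order change in $\phi$ that the stored momentum has yet to cause. The potential then responds, to first order, only to the new estimate $g_t$, as it would under plain SGD.

The correction vanishes initially in both cases we need. For $\phi=f$ at time $0$, the momentum is zero. For $\phi=\|\cdot-X_{k\nu}\|^2$ at time $k\nu$, the gradient of $\phi$ is zero. Momentum inherited from earlier periods therefore needs no separate treatment.

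### 4.3 THEORETICAL ANALYSIS

The assumptions are those of the MAPS paper.

**Assumption 4.1.** *Each $F(\cdot;\xi)$ has an $L$-Lipschitz gradient, with $L>0$. For every $X$, $\mathbb E_\xi\nabla F(X;\xi)=\nabla f(X)$ and $\mathbb E_\xi\|\nabla F(X;\xi)-\nabla f(X)\|^2\le\sigma^2$. Also $f\ge f_\star>-\infty$, and we write $\Delta_0=f(X_0)-f_\star$.*

**Assumption 4.2** (Kozak et al., 2023; Chen et al., 2025)**.** *Each right factor satisfies $V^\top V=nI_r$ and $\mathbb E[VV^\top]=rI_n$.*

Throughout, we abbreviate

$$\kappa=1+d\widetilde\lambda,\qquad\theta=\frac{1+\beta}{1-\beta}.$$

**Theorem 4.3** (Convergence of MAPS-LOZO-M)**.** *Let Assumptions 4.1 and 4.2 hold, with $T=K\nu$, $\widetilde\lambda<1$ and $\Delta_0>0$. Take $\eta=(\alpha_1+\alpha_2)^{-1}$ and $\mu>0$, where*

$$\alpha_1=\frac{1024Lmn\nu\kappa}{(1-\beta)^2},\qquad\alpha_2=\sqrt{\frac{\theta\kappa TLmn^2\sigma^2}{\Delta_0r}},\qquad\mu^2\le\frac{\Delta_0\nu}{TLmnr}.\tag{5}$$

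*Then*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(X_{k\nu})\|^2\le\frac{30\sqrt{(1+\beta)\kappa}}{(1-\beta)^{3/2}(1-\widetilde\lambda)}\sqrt{\frac{\Delta_0Lmn^2\sigma^2}{rT}}+\frac{6153\,\kappa\,\Delta_0Lmn\nu}{(1-\beta)^3(1-\widetilde\lambda)T}.\tag{6}$$

Theorem B.6 of the MAPS paper has the same step size and the same bound, with constants $80$ and $16384$. Its upper limit on $\mu^2$ is ours multiplied by $(1-\widetilde\lambda)/(1+d\sqrt{\widetilde\lambda})^2\le1$. Theorem 4.3 therefore contains it. Appendix A gives the complete proof.

## 5 CONCLUSION

The convergence of MAPS-LOZO-M follows from a one-step estimate for the queries and one telescoping inequality for the momentum. With $\phi=f$, that inequality replaces the recursion between successive objective decrements in the original proof (Lemma B.4) and its later expansion. With a squared distance, it replaces the unrolling, boundary term and martingale decomposition (Lemma B.5). The inequality does not depend on how $g_t$ is estimated, so it also applies to other estimators used with randomly projected momentum.

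## AI USE STATEMENT

An AI model produced the text and proofs of this paper. The proofs have not been checked in a proof assistant.

## A CONVERGENCE ANALYSIS

Assumptions 4.1 and 4.2 hold throughout, so $\nabla f$ is $L$-Lipschitz and $r\le n$. We use the notation of Section 4.1 and set

$$\delta=L\mu d\sqrt n,\qquad h_t=\mathbb E\langle\nabla f(X_t),Z_t\rangle^2+\delta^2.$$

**Lemma A.1** (One query)**.** *For every square-integrable $\mathcal F_t$-measurable matrix $W$,*

$$\begin{aligned}
&\text{(a)}\ \ (1-\widetilde\lambda)\,\mathbb E\|\nabla f(X_t)P_t\|^2\le h_t,
&&\text{(b)}\ \ \mathbb E\langle\nabla f(X_t),g_t\rangle\ge\tfrac34h_t-\tfrac32\delta^2,\\
&\text{(c)}\ \ \big(\mathbb E\langle W,g_t\rangle\big)^2\le2\kappa h_t\,\mathbb E\|W\|^2,
&&\text{(d)}\ \ \mathbb E\|g_t\|^2\le8d\,(h_t+\kappa\sigma^2).
\end{aligned}$$

*Proof.* Drop the index $t$, and let $\mathbb E'$ denote expectation given $(\mathcal F,\lambda,\xi)$. For a matrix $A$ determined by $(\mathcal F,\xi)$, we have $\langle A,Z\rangle=\langle AV/\sqrt n,S\rangle$ and $\|AV/\sqrt n\|=\|AP\|$. By (1), $\mathbb E'\langle A,Z\rangle^2$ is the variance $(1-\lambda)\|AP\|^2$ plus a squared mean of at most $\lambda d\|A\|^2$. Hence (3) gives

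$$(1-\widetilde\lambda)\,\mathbb E\|AP\|^2\le\mathbb E\langle A,Z\rangle^2\le\kappa\,\mathbb E\|A\|^2,\tag{7}$$

which proves (a).

A real normal variable $y$ with mean $b$ and variance $s^2\ge0$ has $\mathbb Ey^4=b^4+6b^2s^2+3s^4\le3(\mathbb Ey^2)^2$ and $\mathbb Ey^6=b^6+15b^4s^2+45b^2s^4+15s^6\le15(\mathbb Ey^2)^3$. Under $\mathbb E'$, the matrix $Z$ is Gaussian with $\mathbb E'\|Z\|^2=d$. Writing $\|Z\|^2$ as a sum over entries and applying Hölder's inequality to each product gives

$$\mathbb E'\big[\langle A,Z\rangle^2\|Z\|^2\big]\le3d\,\mathbb E'\langle A,Z\rangle^2,\qquad\mathbb E'\|Z\|^4\le3d^2,\qquad\mathbb E'\|Z\|^6\le15d^3.\tag{8}$$

Taylor's inequality at the query points $X\pm\mu\sqrt nZ$ gives $g=(a+\zeta+e)Z$, where

$$a=\langle\nabla f(X),Z\rangle,\qquad\zeta=\langle\nabla F(X;\xi)-\nabla f(X),Z\rangle,\qquad|e|\le\frac{\delta}{2d}\|Z\|^2.$$

The noise $\zeta$ has mean zero given $(\mathcal F,Z)$, and $\mathbb E\zeta^2\le\kappa\sigma^2$ by (7). Also $\mathbb Ee^2\le\frac34\delta^2$ by (8). In particular,

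$$\mathbb E\langle W,g\rangle=\mathbb E\big[(a+e)\langle W,Z\rangle\big].$$

For (b), take $W=\nabla f(X)$ and use $(a+e)a\ge\frac34a^2-e^2$. For (c), use Cauchy–Schwarz, $\mathbb E(a+e)^2\le2h$ and (7). For (d), apply (8) with $A=\nabla F(X;\xi)$:

$$\mathbb E\|g\|^2\le2\,\mathbb E\big[(a+\zeta)^2\|Z\|^2\big]+2\,\mathbb E\big[e^2\|Z\|^2\big]\le6d\,(\mathbb Ea^2+\kappa\sigma^2)+\tfrac{15}2d\delta^2.\qquad\square$$

By (7), (d) and induction on $t$, all of $X_t$, $g_t$ and $M_t$ are square-integrable. The expectations below are therefore finite.

**Lemma A.2** (Test-function inequality)**.** *Let $0\le i\le j$. Let $\phi$ be a function determined by $\mathcal F_i$, with $\ell$-Lipschitz gradient and with $\phi(X_i)$ and $\|\nabla\phi(X_i)\|^2$ integrable. Suppose that $i=0$ or $\nabla\phi(X_i)=0$. Then there are deterministic weights $w_t\in[1-\beta,1]$ such that*

$$\mathbb E\phi(X_j)-\mathbb E\phi(X_i)\le\sum_{t=i}^{j-1}\Big(-\gamma w_t\,\mathbb E\langle\nabla\phi(X_t),g_t\rangle+\frac{\theta\ell\gamma^2}{2}\,\mathbb E\|M_t\|^2\Big).\tag{9}$$

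*Proof.* Let $\rho_t=r/n$ if $\nu\mid t$, and $\rho_t=1$ otherwise. For $t\ge i$,

$$\mathbb E\langle\nabla\phi(X_{t+1}),M_tP_{t+1}\rangle=\rho_{t+1}\,\mathbb E\langle\nabla\phi(X_{t+1}),M_t\rangle.\tag{10}$$

Indeed, at a refresh $P_{t+1}$ has mean $(r/n)I_n$ and is independent of $(\phi,X_{t+1},M_t)$. At other steps $M_tP_{t+1}=M_t$.

Define $v_j=0$ and $v_t=1+\beta\rho_{t+1}v_{t+1}$ for $t<j$, so that $1\le v_t\le1/(1-\beta)$ for $t<j$. Put

$$\Psi_t=\mathbb E\big[\phi(X_t)-\gamma\beta v_t\langle\nabla\phi(X_t),M_{t-1}P_t\rangle\big].$$

Then $\Psi_j=\mathbb E\phi(X_j)$, and $\Psi_i=\mathbb E\phi(X_i)$ by hypothesis. For $i\le t<j$, we use (10), then smoothness of $\phi$ on both terms, and then (4):

$$\begin{aligned}
\Psi_{t+1}&=\mathbb E\big[\phi(X_{t+1})-\gamma(v_t-1)\langle\nabla\phi(X_{t+1}),M_t\rangle\big]\\
&\le\mathbb E\big[\phi(X_t)-\gamma v_t\langle\nabla\phi(X_t),M_t\rangle+(v_t-\tfrac12)\ell\gamma^2\|M_t\|^2\big]\\
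&=\Psi_t-\gamma(1-\beta)v_t\,\mathbb E\langle\nabla\phi(X_t),g_t\rangle+(v_t-\tfrac12)\ell\gamma^2\,\mathbb E\|M_t\|^2.
\end{aligned}$$

Sum over $t$, setting $w_t=(1-\beta)v_t$ and using $v_t-\frac12\le\theta/2$. $\square$

**Theorem A.3** (General step size and radius)**.** *Let $T=K\nu$ and $\widetilde\lambda<1$. If*

$$\frac1\eta\ge\alpha_0:=\frac{32Ln(d+\nu\sqrt\kappa)}{r(1-\beta)^2},\tag{11}$$

*then for every $\mu>0$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(X_{k\nu})\|^2\le\frac{3}{(1-\beta)(1-\widetilde\lambda)}\left(\frac{2\Delta_0}{\eta T}+\frac{8\theta\kappa Lmn^2\sigma^2\eta}{r}+3L^2\mu^2m^2n^2r\right).\tag{12}$$

*Proof.* Condition (11) implies $L\gamma d\le(1-\beta)^2/32$ and $L\gamma\nu\sqrt\kappa\le1/32$. For $k\nu\le t<(k+1)\nu$, let $D_t=X_t-X_{k\nu}$. Let $\mathcal H$, $\mathcal M$ and $\mathcal D$ be the averages over $0\le t<T$ of $h_t$, $\mathbb E\|M_t\|^2$ and $\mathbb E\|D_t\|^2$.

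By (4) and convexity, $\|M_t\|^2\le\beta\|M_{t-1}\|^2+(1-\beta)\|g_t\|^2$. Summing gives $\sum_{t<T}\|M_t\|^2\le\sum_{t<T}\|g_t\|^2$. Lemma A.1(d) and $\theta\le2/(1-\beta)$ then yield

$$\theta L\gamma\mathcal M\le\tfrac12(1-\beta)\mathcal H+8\theta L\gamma d\kappa\sigma^2.\tag{13}$$

**Descent.** Apply Lemma A.2 with $\phi=f$, $i=0$ and $j=T$. The left side of (9) is at least $-\Delta_0$. By Lemma A.1(b), $w_t\mathbb E\langle\nabla f(X_t),g_t\rangle\ge\frac34(1-\beta)h_t-\frac32\delta^2$. Dividing by $\gamma T/2$ gives

$$\tfrac32(1-\beta)\mathcal H\le\frac{2\Delta_0}{\gamma T}+3\delta^2+\theta L\gamma\mathcal M.$$

Together with (13), this shows

$$(1-\beta)\mathcal H\le B:=\frac{2\Delta_0}{\gamma T}+8\theta L\gamma d\kappa\sigma^2+3\delta^2,\qquad\theta L\gamma\mathcal M\le\tfrac32B.\tag{14}$$

**Drift.** Apply Lemma A.2 with $i=k\nu\le j<i+\nu$ and $\phi=\|\cdot-X_i\|^2$. Here $\ell=2$ and $\nabla\phi(X_t)=2D_t$. Lemma A.1(c) and Young's inequality give

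$$\begin{aligned}
\mathbb E\|D_j\|^2&\le\sum_{t=i}^{i+\nu-1}\Big(2\gamma\,\big|\mathbb E\langle D_t,g_t\rangle\big|+\theta\gamma^2\,\mathbb E\|M_t\|^2\Big)\\
&\le\sum_{t=i}^{i+\nu-1}\Big(\frac{\mathbb E\|D_t\|^2}{2\nu}+4\gamma^2\nu\kappa h_t+\theta\gamma^2\,\mathbb E\|M_t\|^2\Big).
\end{aligned}$$

Averaging over $0\le j<T$ gives $\mathcal D\le\frac12\mathcal D+4\gamma^2\nu^2\kappa\mathcal H+\theta\gamma^2\nu\mathcal M$. Since $L\gamma\nu\le L\gamma\nu\sqrt\kappa\le1/32$, it follows from (14) that

$$L^2\mathcal D\le\frac{\mathcal H}{128}+\frac{\theta L\gamma\mathcal M}{16}\le\frac{B}{2(1-\beta)}.\tag{15}$$

**The gradient at a refresh.** For $k\nu\le t<(k+1)\nu$, the projection $P_t$ is independent of $X_{k\nu}$. Hence

$$\frac rn\,\mathbb E\|\nabla f(X_{k\nu})\|^2=\mathbb E\|\nabla f(X_{k\nu})P_t\|^2\le2\,\mathbb E\|\nabla f(X_t)P_t\|^2+2L^2\,\mathbb E\|D_t\|^2.$$

Average over $t$ and use Lemma A.1(a), (14) and (15):

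$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(X_{k\nu})\|^2\le\frac nr\cdot\frac{2(\mathcal H+L^2\mathcal D)}{1-\widetilde\lambda}\le\frac nr\cdot\frac{3B}{(1-\beta)(1-\widetilde\lambda)}.$$

Substituting $\gamma=\eta n/r$, $\delta=L\mu d\sqrt n$ and $d=mr$ gives (12). $\square$

*Proof of Theorem 4.3.* Since $d+\nu\sqrt\kappa\le2d\nu\kappa$, we have $\alpha_0\le\alpha_1\le1/\eta$, so Theorem A.3 applies. The middle term in the parentheses of (12) equals $8\eta\alpha_2^2\Delta_0/T\le8\alpha_2\Delta_0/T$. By (5), the last term is at most $3\Delta_0Lmn\nu/T$. The three terms therefore sum to at most

$$\frac{\Delta_0}{T}\big(10\alpha_2+2\alpha_1+3Lmn\nu\big)\le10\sqrt{\frac{\theta\kappa\Delta_0Lmn^2\sigma^2}{rT}}+\frac{2051\,\kappa\,\Delta_0Lmn\nu}{(1-\beta)^2T}.$$

Multiplying by $3/((1-\beta)(1-\widetilde\lambda))$ gives (6). $\square$

**Corollary A.4** (Recovery of LOZO-M and LOZO)**.** *Theorem 4.3 holds for LOZO-M with $\widetilde\lambda=0$, and for LOZO with $\widetilde\lambda=\beta=0$.*

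*Proof.* If $\widetilde\lambda=0$, then $S_t=U_t$ almost surely and (2) is LOZO-M. If also $\beta=0$, then $N_t=c_tU_t$, which is LOZO. $\square$

**Corollary A.5** (Larger steps)**.** *In Theorem 4.3, take instead $\eta=(\alpha_0+\alpha_2)^{-1}$ and $0<\mu^2\le\Delta_0/(TLmnr)$. Then (6) holds with its second term replaced by*

$$\frac{201\,\Delta_0Ln\,(m+\nu\sqrt\kappa/r)}{(1-\beta)^3(1-\widetilde\lambda)T}.$$

*Proof.* Condition (11) holds, and the three terms in (12) now sum to at most $(10\alpha_2+2\alpha_0+3Lmn)\Delta_0/T$. Finally, $2\alpha_0+3Lmn\le67Ln(m+\nu\sqrt\kappa/r)/(1-\beta)^2$. $\square$
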